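# The Price of Joint Differential Privacy for Precoding in Cell-free Hybrid Massive MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cell-free network with $M$ access points (APs), each with $N$ radio frequency (RF) chains, suppresses interference among $K$ users by pooling channel knowledge, which also reveals where the users are. We determine how much of this ability survives when the precoders must be jointly differentially private in each AP's channel. Take linear precoding, i.i.d. Rayleigh fading, channel-independent antenna switching, $2N\le K\le MN$, and $\rho$-concentrated privacy with $\rho\le1$. The best signal-to-interference-plus-noise ratio (SINR) at power $P$ and a common receive gain, over all protocols, is then $\frac{MN}{K}\big(\frac1P+\frac{1}{1+\rho M/K^2}\big)^{-1}$ up to a factor $1+O(\sqrt\rho+N/K)$. Private interference suppression thus needs order $K^2/\rho$ APs, whereas zero-forcing needs $K/N$. For general nondegenerate fading that is i.i.d. across APs, we give a single-letter formula as $M\to\infty$ with $\rho M$ fixed. In both cases one noisy sum is asymptotically optimal. Finally, let $K>N$ and $M\ge2$, with Rayleigh fading and arbitrary path losses. Pure joint differential privacy, at any fixed level, leaves linear precoding with interference treated as noise a multiplexing gain of exactly $N+1$. In fast fading without receiver channel knowledge, the gain over all codes is exactly $N$, that of one AP.

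## I. Introduction

In cell-free massive multiple-input multiple-output (MIMO), many APs serve the same users at once [2]. Much of the advantage over cellular networks comes from joint interference suppression, for which a central processing unit (CPU) collects the channel state information (CSI) of all APs [3]. The same CSI discloses the path losses, and hence the user locations.

Xu, Wang, Zhu and You [1] addressed this conflict with joint differential privacy (DP) [4]. In their estimators, each AP learns its own channel and everyone else learns little about it. Their guarantees, like those for private matrix completion [5], [6], are upper bounds on estimation error. They also observe that the CPU can no longer perform zero-forcing (ZF), and they fall back on averaging local detectors. This raises the question that decides the value of the approach: is the loss of joint processing unavoidable?

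To our knowledge, existing theory does not answer it. Precoding with local CSI was studied in [7]. Team precoding [8] is optimal for a *given* pattern of CSI sharing, whereas here the pattern itself must be optimized. The multiplexing-gain results of [9], [10] concern imprecise channel estimates, whereas here every AP knows its own channel exactly. For jointly private allocation, algorithms and order-wise lower bounds appear in [11], [12].

In this paper we answer the question for the downlink. The main contributions are as follows.

- **Optimal SINR.** For linear precoding under the Rayleigh model of the abstract, we prove
$$\gamma^*=\big(1+O(\sqrt\rho+N/K)\big)\,\Gamma,\qquad \Gamma=\frac{MN}{K}\Big(\frac1P+\frac1{1+\rho M/K^2}\Big)^{-1}.\tag{1}$$
The converse allows unlimited interaction and a trusted party. Under $(\epsilon,\delta)$-joint DP with $\epsilon\le1$ and $\delta\ll1/(M+P)$, the threshold on $M$ is $K^2/\epsilon^2$, up to a factor $O(\log(1/\delta))$.
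- **General fading.** For channels that are i.i.d. across APs, with finite power and a nonsingular second-moment matrix, we find the exact limit of $M/\gamma^*$ when $\rho M$ is fixed. A one-round global-local protocol attains it.
- **Multiplexing gain.** For Rayleigh fading with arbitrary path losses, $K>N$ and $M\ge2$, linear precoding with interference treated as noise has multiplexing gain between $N+1$ and $N+1+\delta MN$. The upper bound holds even if only the channel magnitudes are protected. Under concentrated privacy, in fast fading without receiver CSI, the gain over all codes is $N$.

The SINR converse is a fingerprinting argument in the sense of [13], built on a trace identity for the subspace in which an AP transmits. Its variance step is a three-point form of the Hammersley–Chapman–Robbins bound, which Nikolov and Tang [14] applied to unbiased private mean estimation. The algorithm combines a noisy Gram-type sum [1], [15] with a first-order polynomial approximation of an inverse [16].

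Section II gives the model, and Section III gives the protocol. Section IV contains the analysis. Section V evaluates the bounds, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Frobenius norm, $\langle A,U\rangle=\operatorname{Re}\operatorname{tr}(A^{\rm H}U)$, and $A^\dagger$ is the pseudo-inverse. Covariances of random matrices are operators on the real space with this inner product. We write $\operatorname{sd}$ for standard deviation, and $\mathsf H$, $\mathsf h$, $\mathsf I$ for entropy, differential entropy and mutual information. Logarithms are natural, and $C$ denotes an absolute constant.

## II. System Descriptions and Background

### A. Signal Model

Each AP has $N_a$ antennas, connected by switches to $N\le N_a$ RF chains. Column $k$ of its channel $H_m$ is $\mathcal N_{\rm c}(0,\beta_{k,m}I)$ with $\beta_{k,m}>0$, and all columns are independent. Put $\mathcal H=(H_1,\dots,H_M)$. The users receive
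$$y=\sum_{m=1}^M H_m^{\rm H}x_m+z,\qquad z\sim\mathcal N_{\rm c}(0,I_K).$$
Each $x_m$ has at most $N$ nonzero entries, and $\sum_m\mathbb E\|x_m\|^2\le P$. All APs hold the users' data, and AP $m$ knows $H_m$ exactly.

Under linear precoding, $x_m=W_ms$, where $s$ has independent unit-power entries. Let $W$ be the stack of the $W_m$, and define
$$G_m=H_m^{\rm H}W_m,\qquad G=\sum_mG_m,\qquad G_{-m}=G-G_m,\qquad g=\tfrac1K\,\mathbb E\langle I,G\rangle .$$
We assume $\mathbb E\|W\|^2<\infty$ and $g>0$. The SINR at the common gain $g$ is
$$\gamma=\frac{g^2}{\frac1K\mathbb E\|G-gI\|^2+\frac1P\mathbb E\|W\|^2}.\tag{2}$$
It is invariant under scaling of $W$, and at full power the last term is the noise variance. If all users have mean gain $g$, then $\gamma$ is the harmonic mean of their SINRs in the usual hardening bound. In general, $1/(1+\gamma)$ is the average team mean squared error of [8], with equal weights and optimal scaling.

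For the SINR results, the switches are set independently of the channels and held during the block. There, $H_m$ denotes the $N\times K$ channel of the connected antennas. Section IV-D allows adaptive switching.

### B. Background on Differential Privacy

Two laws $p,p'$ are *$(\epsilon,\delta)$-close* if $p(S)\le e^\epsilon p'(S)+\delta$ for all events $S$. They are *$\rho$-close* if the Rényi divergence of every order $\alpha>1$ is at most $\rho\alpha$ [17]. Both conditions are required in both directions.

**Definition 1 (Joint DP [4]).** A *protocol* is any randomized map from $\mathcal H$ to $(B,W_1,\dots,W_M)$, where $B$ is what the CPU sees. Let $V_m=(B,(W_j)_{j\ne m})$. The protocol is $(\epsilon,\delta)$-jointly private, or $\rho$-jointly private, if for every $m$ the laws of $V_m$ on any two inputs differing only in $H_m$ are close in the corresponding sense. We write $\gamma^*$ for the supremum of (2) over $\rho$-jointly private protocols.

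**Lemma 1 (Standard facts [17], [18]).**

1. Closeness is preserved by post-processing, and by mixing with common weights.
2. If the laws of $B$ are close on such inputs, and each $W_m$ is a function of $(B,H_m)$, then the protocol is jointly private.
3. Two Gaussians with covariance $\Sigma$ and mean difference $D$ are $\rho$-close if $\langle U,D\rangle^2\le2\rho\langle U,\Sigma U\rangle$ for all $U$.
4. $\rho$-close laws have relative entropy at most $\rho$ and are $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-close. Laws that are $(\epsilon,0)$-close are $\epsilon^2/2$-close.

Changing $H_m$ changes only the uplink signal of AP $m$. Hence our converses cover every estimator that is jointly private in the received signals, as in [1], followed by any local precoding rule.

**Lemma 2 (Three-point bound).** Let $p,p',p''$ be pairwise close. For every real $f\in L^2(p'')$,
$$\Big|\int f\,dp-\int f\,dp'\Big|\le\chi\operatorname{sd}_{p''}(f).$$
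Here $\chi^2=2\rho(1+C\sqrt\rho)$ for $\rho$-close laws with $\rho\le1$, and $\chi^2=2(e^\epsilon-1)\tanh(\epsilon/2)$ for $(\epsilon,0)$-close laws.

*Proof:* See Appendix A.

## III. Privacy-preserving Precoding

### A. A One-round Global-local Protocol

The protocol is specified by a local precoder $w(H)\in\mathbb C^{N\times K}$, a report $\phi(H)\in\mathbb C^{K\times K}$, and a covariance $\Sigma$. They must satisfy
$$\langle U,\phi(H)-\phi(H')\rangle^2\le2\rho M\,\langle U,\Sigma U\rangle\qquad\text{for all }U,H,H'.\tag{3}$$

> **Algorithm 1: Privacy-preserving precoding**
> 1. Each AP $m$ computes $\phi(H_m)$.
> 2. The CPU obtains and broadcasts $B=\frac1M\sum_m\phi(H_m)+Z$, where $Z$ is centered Gaussian with covariance $\Sigma/M$.
> 3. Each AP $m$ sets $W_m=\frac1M w(H_m)(I-B)$.

As in the privacy analysis of [1], only the noisy sum is assumed to be revealed. Its terms and the noise stay hidden, for example through secure aggregation.

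With $\Delta=\frac1M\sum_m(H_m^{\rm H}w(H_m)-I)$, the effective channel satisfies
$$G-I=(\Delta-B)-\Delta B.\tag{4}$$
Thus $B$ serves as a private estimate of the interference $\Delta$ left by local precoding.

For i.i.d. Rayleigh fading, put
$$\xi=\frac K{MN},\qquad\theta=1-\frac NK,\qquad\kappa=\frac{\rho M}{K^2},\qquad a=\frac{\kappa}{1+\kappa}.$$
Let $\Pi(H)=H^\dagger H$ and $Q(H)=\Pi(H)-\frac NKI$. We abbreviate their values at $H_m$ to $\Pi_m$ and $Q_m$. With $\mathcal P$ the projection onto Hermitian matrices, we choose
$$w(H)=\frac KN(H^\dagger)^{\rm H},\qquad\phi(H)=\frac{aK}NQ(H),\qquad\Sigma=\frac{a^2}{\kappa N}\mathcal P.\tag{5}$$
Replacing $B$ by zero gives local ZF, which exchanges no CSI.

### B. Computational Complexity and Communication Overhead

With (5), each AP performs $O(NK^2)$ operations and contributes one Hermitian $K\times K$ matrix. The CPU broadcasts one such matrix and inverts nothing.

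## IV. Privacy and Performance Tradeoff Analysis

### A. Privacy Analysis

**Theorem 1.** Under (3), Algorithm 1 is $\rho$-jointly private. The choice (5) satisfies (3).

*Proof:* Changing one channel shifts the mean of $B$ by $(\phi(H)-\phi(H'))/M$. The first claim now follows from parts 3 and 2 of Lemma 1. For the second, two orthogonal projectors of rank at most $N$ have squared distance at most $2N$. Hence $\phi(H)-\phi(H')$ is Hermitian with squared norm at most $2a^2K^2/N=2\rho M\cdot a^2/(\kappa N)$. ∎

### B. SINR Bounds and Scaling Law

Throughout this subsection, $\beta_{k,m}=1$ and $K>N$.

**Lemma 3.** Almost surely, $Q_mH_m^{\rm H}=\theta H_m^{\rm H}$ and $\|Q_m\|^2=N\theta$. Moreover $\mathbb EQ_m=0$, and for every fixed $U$,
$$\mathbb E\langle Q_m,U\rangle^2\le\frac{N\theta}{K^2-1}\|U\|^2 .$$

*Proof:* The first two claims hold because $\Pi_m$ is the rank-$N$ projector onto the range of $H_m^{\rm H}$. The law of $Q_m$ is invariant under unitary conjugation. This action is irreducible on the traceless Hermitian matrices, which have real dimension $K^2-1$. So the mean is zero, and the covariance on this space is a multiple of the identity with trace $N\theta$. ∎

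The next result says that no protocol can make the effective channel accurately *predictable* by the CPU, let alone diagonal.

**Theorem 2.** Let a protocol be $\rho$-jointly private with $\rho\le1$, or $(\epsilon,0)$-jointly private. Take $\chi$ from Lemma 2 and put $\bar\kappa=\frac{\chi^2M}{2\theta^2(K^2-1)}$. Every matrix $T$ computed from $B$ satisfies
$$\frac1K\mathbb E\|G-T\|^2\ge\frac{g^2\xi\theta}{1+\bar\kappa}.\tag{6}$$
Consequently,
$$\gamma\le\frac1\xi\Big(\frac1P+\frac{\theta}{1+\bar\kappa}\Big)^{-1}.\tag{7}$$

*Proof:* Let $R=G-T$, which we may assume square integrable. The matrix $R_m=R-G_m$ is a function of $V_m$ and the channels of the other APs. By Lemma 3, $\langle Q_m,G_m\rangle=\theta\langle I,G_m\rangle$, whatever $W_m$ is. Summing over $m$, with $S=\sum_mQ_m$, gives the identity
$$\theta Kg=\mathbb E\langle S,R\rangle-\sum_m\mathbb E\langle Q_m,R_m\rangle.\tag{8}$$

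Put $\bar R=\mathbb E[R\mid\mathcal H]$, $b^2=\mathbb E\|\bar R\|^2$ and $v^2=\mathbb E\|R-\bar R\|^2$. Since $S$ is a function of $\mathcal H$ and $\mathbb E\|S\|^2=MN\theta$,
$$\mathbb E\langle S,R\rangle\le\sqrt{MN\theta}\;b.\tag{9}$$

Now fix $m$ and condition on the other channels. Let $H,H',H''$ be independent copies of $H_m$, and let $p,p',p''$ be the laws of $V_m$ when they are used in its place. Put $D=Q(H)-Q(H')$. Since $\mathbb EQ(H)=0$ and $\mathbb E[I-\Pi(H'')]=\theta I$,
$$\mathbb E\langle Q_m,R_m\rangle=\frac1{2\theta}\,\mathbb E\int\big\langle D,(I-\Pi(H''))R_m\big\rangle\,d(p-p').$$

In a run with $H_m=H''$, the matrix $I-\Pi(H'')$ annihilates $G_m$. So in that run $R_m$ may be replaced by $R$. Lemma 2, Jensen's inequality and Lemma 3 give
$$|\mathbb E\langle Q_m,R_m\rangle|\le\frac{\chi}{2\theta}\Big(\mathbb E\big\langle D,(I-\Pi_m)(R-\bar R)\big\rangle^2\Big)^{1/2}\le\frac{\chi}{2\theta}\sqrt{\frac{2N\theta}{K^2-1}}\;v,$$
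where $D$ is independent of $(\mathcal H,R)$.

Substituting this and (9) into (8),
$$\theta Kg\le\sqrt{MN\theta}\,\big(b+\sqrt{\bar\kappa}\,v\big)\le\sqrt{MN\theta(1+\bar\kappa)\,\mathbb E\|R\|^2},$$
which is (6). Finally, $Kg=\sum_m\mathbb E\langle H_m,W_m\rangle\le\sqrt{MNK\,\mathbb E\|W\|^2}$, so
$$\mathbb E\|W\|^2\ge\xi g^2.\tag{10}$$
Taking $T=gI$ in (6) and using (10) proves (7). ∎

**Lemma 4.** Let $K\le MN$, $0<\rho\le1$ and $\omega=\rho/(KN)$. Algorithm 1 with (5) achieves
$$\gamma\ge\frac{\theta(1-\omega)^2}{(1+2\sqrt\omega)^2}\,\Gamma .$$

*Proof:* See Appendix B.

**Theorem 3 (Optimal SINR).** For all $2N\le K\le MN$, $0<\rho\le1$ and $P>0$,
$$\big|\log(\gamma^*/\Gamma)\big|\le C\big(\sqrt\rho+N/K\big).$$

*Proof:* The ratio $c=\bar\kappa/\kappa$ equals $(1+C\sqrt\rho)\,\theta^{-2}K^2/(K^2-1)$, which is at least one. Hence (7) gives $\gamma^*\le(c/\theta)\Gamma$. Lemma 4 gives the lower bound. Since $\theta\ge\frac12$ and $\omega\le\rho/2$, the logarithms of both factors are $O(\sqrt\rho+N/K)$. ∎

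**Remark 1.** For small $\rho$ and $N/K$, private cooperation removes the fraction $\kappa/(1+\kappa)$ of the interference left by local ZF, and no more. When $M\ll K^2/\rho$, exchanging no CSI is asymptotically optimal. At unlimited power, the SINR saturates at about $MN/K+\rho M^2N/K^3$.

**Remark 2.** An uplink detector that sums locally combined signals, with combiners $W_m^{\rm H}$ and noise variance $\sigma^2$, has SINR (2) with $P=K/\sigma^2$. With exact local CSI, the averaged detector of [1] is local ZF. So when $\rho$, $N/K$ and $\kappa$ tend to zero, no jointly private choice of combiners improves on it asymptotically.

We next treat the privacy notion used in [1].

**Theorem 4.** Put $\eta=\frac{\sqrt M}{\theta}\big(\frac{e^\epsilon-1}{\sqrt{K^2-1}}+2\sqrt\delta\big)$. Every $(\epsilon,\delta)$-jointly private protocol satisfies
$$\gamma\le\frac1\xi\Bigg(\frac1P+\frac{\theta\,\big(1-\theta^{-2}\sqrt{\delta(1+P)}\,\big)_+^2}{(1+\eta)^2}\Bigg)^{-1}.$$

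*Proof:* Scale to $g=1$. Keep the notation of Theorem 2, with $T=I$ and $r^2=\mathbb E\|R\|^2$. For $f=\langle Q(H),(I-\Pi(H''))R_m\rangle$, we have
$$\theta\,\mathbb E\langle Q_m,R_m\rangle=\mathbb E\int f\,d(p-p'').$$

Write $p-p''=\varphi p''+\psi p$, where $1+\varphi=\min(dp/dp'',e^\epsilon)$ and $\psi p=(p-e^\epsilon p'')_+$. Then $0\le\psi\le1$ and $\int\psi\,dp\le\delta$. Also $|\varphi|\le e^\epsilon-1+u$, where $u=(e^{-\epsilon}-dp/dp'')_+\le1$ has $p''$-integral at most $\delta$. Therefore $\|\varphi\|_{L^2(p'')}\le e^\epsilon-1+\sqrt\delta$.

Under $p''$, we again replace $R_m$ by $R$ and apply Lemma 3. Under $p$, we use $|f|\le\sqrt{N\theta}\,\|R\|+\|H_m\|\|W_m\|$. Applying Cauchy–Schwarz, first conditionally on the channels, gives
$$\theta\,|\mathbb E\langle Q_m,R_m\rangle|\le(e^\epsilon-1+\sqrt\delta)\sqrt{\tfrac{N\theta}{K^2-1}}\;r+\sqrt{\delta N\theta}\;r+\sqrt{\delta NK\,\mathbb E\|W_m\|^2}.$$

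Put $X=r/\sqrt{K\xi}$ and $Y^2=\mathbb E\|W\|^2/\xi$. Then $1/(\xi\gamma)=X^2+Y^2/P$, and $Y\ge1$ by (10). Identity (8) yields
$$\theta\le\sqrt\theta\,(1+\eta)X+\sqrt\delta\,Y/\theta.$$
If $Y^2\le1+P$, this gives the required lower bound on $X^2$. Otherwise $Y^2/P>1+1/P$, which also suffices. ∎

**Remark 3.** Let $\epsilon\le1$, $N/K\to0$ and $\delta(M+P)\to0$. By Theorem 4, local ZF is asymptotically optimal when $M\ll K^2/\epsilon^2$. Conversely, Algorithm 1 with $\rho=\epsilon^2/(8\log(1/\delta))$ is $(\epsilon,\delta)$-jointly private. It removes almost all the interference when $M\gg K^2\log(1/\delta)/\epsilon^2$.

### C. General Fading

Now let the $H_m$ be i.i.d. copies of any $N\times K$ random matrix $H$ with $\mathbb E\|H\|^2<\infty$ and $\mathbb E[H^{\rm H}H]\succ0$. This includes randomly placed APs with shadowing, spatial correlation and line-of-sight components. The protocol may depend on the law of $H$.

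For $\lambda>0$, define the convex program
$$\Phi(\lambda)=\inf_{w,\phi,\Sigma}\Big\{\frac1K\mathbb E\|H^{\rm H}w(H)-I-\phi(H)\|^2+\frac1K\operatorname{tr}\Sigma+\frac1P\mathbb E\|w(H)\|^2\Big\}.$$
The constraints are $\mathbb E[H^{\rm H}w(H)]=I$, $\mathbb E\phi(H)=0$, and (3) with $\rho M=\lambda$. The three terms are the unreported interference, the privacy noise and the thermal noise. A truncated and normalized matched filter, with $\phi=0$, shows that $\Phi(\lambda)<\infty$.

**Theorem 5.** Fix $K$, $N$, $P$, $\lambda$ and the law of $H$, and let $\rho=\lambda/M$. Then $M/\gamma^*\to\Phi(\lambda)$ as $M\to\infty$. Algorithm 1 approaches this limit arbitrarily closely.

*Proof:* Run Algorithm 1 with a feasible triple of finite cost. Then $\frac MK\mathbb E\|\Delta-B\|^2$ equals the first two terms of the cost. By (3), $\phi$ is bounded. Expanding the independent centered sums therefore gives $\mathbb E[\|\Delta\|^2\|B\|^2]=O(M^{-2})$ and $M\,\mathbb E\|W\|^2\to\mathbb E\|w\|^2$. By (4), $g\to1$. Since $\mathbb E\|G-gI\|^2\le\mathbb E\|G-I\|^2$, we obtain $\limsup M/\gamma^*\le\Phi(\lambda)$.

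For the converse, take protocols with $g=1$ and $M/\gamma$ bounded. Then $\mathbb E\|G-I\|^2$ and $\mathbb E\|W\|^2$ are $O(1/M)$, and $A=\mathbb EG$ tends to $I$. Define
$$w_0(H)=\sum_m\mathbb E[W_m\mid H_m=H],\qquad\phi_0(H)=\sum_m\big(\mathbb EG_{-m}-\mathbb E[G_{-m}\mid H_m=H]\big).$$
Then $\mathbb E[H^{\rm H}w_0]=A$, $\mathbb E\phi_0=0$ and $\mathbb E\|w_0\|^2\le M\,\mathbb E\|W\|^2$. Moreover,
$$H^{\rm H}w_0(H)-A-\phi_0(H)=\sum_m\big(\mathbb E[G\mid H_m=H]-A\big).$$

The variables $\mathbb E[G\mid H_m]-A$ are projections of $\mathbb E[G\mid\mathcal H]-A$ onto mutually orthogonal subspaces. Let $\Lambda=\mathbb E\operatorname{Cov}(G\mid\mathcal H)$. The Cauchy–Schwarz and Bessel inequalities give
$$\mathbb E\|H^{\rm H}w_0-A-\phi_0\|^2+M\operatorname{tr}\Lambda\le M\,\mathbb E\|G-A\|^2\le M\,\mathbb E\|G-I\|^2.\tag{11}$$

Apply Lemma 2 to $f=\langle U,G_{-m}\rangle$, drawing the third channel from the law of $H$. Since $G_{-m}=G-H_m^{\rm H}W_m$, for all $U,H,H'$ we get
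$$\begin{aligned}|\langle U,\phi_0(H)-\phi_0(H')\rangle|&\le\chi\sum_m\mathbb E\operatorname{sd}\big(\langle U,G_{-m}\rangle\mid\mathcal H\big)\\&\le\chi\Big(M\sqrt{\langle U,\Lambda U\rangle}+\|U\|\sqrt{M\,\mathbb E\|H\|^2\,\mathbb E\|W\|^2}\Big).\end{aligned}$$
The last square root and $M\operatorname{tr}\Lambda$ are bounded, and $\chi^2M\to2\lambda$. So $\phi_0$ satisfies (3) with covariance $M\Lambda+o(1)\,\mathrm{Id}$.

Multiply $w_0$ and $\phi_0$ on the right by $A^{-1}$, and transform the covariance accordingly. The resulting triple is feasible. By (11) and $A\to I$, its cost is at most $M/\gamma+o(1)$. ∎

### D. Multiplexing Gain

We return to Rayleigh fading with arbitrary $\beta_{k,m}>0$ and allow adaptive switching. Without privacy, ZF achieves multiplexing gain $\min(K,MN)$ in both models below.

#### 1) Linear precoding with receiver CSI

Let each $W_m$ have at most $N$ nonzero rows, with $\mathbb E\|W\|^2\le P$. Scheduling and power control are arbitrary. Let $\mathcal R(P)$ be the supremum, over $(\epsilon,\delta)$-jointly private protocols, of
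$$\mathbb E\sum_k\log\Big(1+\frac{|G_{kk}|^2}{J_k}\Big),\qquad J_k=1+\sum_{j\ne k}|G_{kj}|^2.$$

**Theorem 6.** Let $K>N$, $M\ge2$ and $\epsilon<\infty$. Then
$$N+1\le\liminf_{P\to\infty}\frac{\mathcal R(P)}{\log P}\le\limsup_{P\to\infty}\frac{\mathcal R(P)}{\log P}\le N+1+\delta MN.$$
The upper bound needs privacy only under changes of the $K$ column norms of $H_m$.

*Proof:* For the lower bound, let APs 1 and 2 serve $N+1$ users. For stream $j$, AP $i$ inverts its own channel so that its contribution at each of the other $N$ users equals $(-1)^i$. It stays silent if its precoder has norm above $t$, and otherwise scales it by $\sqrt{P/2}/t$. No CSI is exchanged. When neither AP is silent, the interference cancels and the desired gains are almost surely nonzero. Let $P\to\infty$ and then $t\to\infty$.

For the upper bound, fix $\zeta\in(0,1)$. Let $F$ range over the submatrices of $H_m^{\rm H}$ given by a set $\mathcal U$ of $N+1$ users and a set of $N$ antennas. Call AP $m$ *exposed* if, for some such $F$ and some $j$, the vector $v=(G_{-m})_{\mathcal U,j}$ is nonzero and within distance $\zeta\|v\|$ of the range of $F$.

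*Step 1: exposure is rare.* Fix the other channels and the column directions of $H_m$. The column norms $r_k$ are independent and have densities. The range of $F$ is a hyperplane with normal $(n_k/r_k)_{k\in\mathcal U}$, where almost surely all $n_k\ne0$. Hence a fixed unit vector lies in it with probability zero.

The probability of lying within distance $\zeta$ is upper semicontinuous in the vector and decreases to zero as $\zeta\downarrow0$. By Dini's theorem, the convergence is uniform. Privacy lets us compare with a run that uses independent norms, at the cost of a factor $e^\epsilon$ and a term $\delta$. Averaging over the directions gives
$$\Pr(m\text{ exposed})\le\delta+o_\zeta(1),$$
uniformly over protocols and $P$.

*Step 2: few users have high SINR.* With probability $1-o_\zeta(1)$, every $F$ has least singular value at least $\zeta$, and every $\|H_m\|\le1/\zeta$. Assume this event. Let $\mu$ be the largest column norm of $W_m$ over unexposed APs, with $\mu=0$ if there are none.

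If $\mu>0$, let it be attained by AP $m$ and stream $j$. For any $\mathcal U\not\ni j$, we have $G_{\mathcal U,j}=v+c$, where $c$ lies in the range of some $F$ and $\|c\|\ge\zeta\mu$. Either $\|v\|\le\|c\|/2$, or $\|v+c\|\ge\zeta\|v\|>\zeta\|c\|/2$. In both cases $\|G_{\mathcal U,j}\|\ge\zeta^2\mu/2$. So all but at most $N+1$ users satisfy
$$J_k\ge\frac{\zeta^4\mu^2}{4(N+1)}.\tag{12}$$
This is trivial if $\mu=0$.

Let $G^{\rm e}$ be the contribution of the exposed APs to $G$. The entries of $G-G^{\rm e}$ have modulus at most $M\mu/\zeta$. In a row satisfying (12), this is at most $c_1\sqrt{J_k}$, where $c_1$ depends only on $\zeta,M,N$.

Let $\mathcal S$ be the set of users that satisfy (12) and have SINR above $c_2=K^2(1+c_1)^2$. The submatrix $G^{\rm e}_{\mathcal S\mathcal S}$ is strictly diagonally dominant, hence invertible. So $|\mathcal S|\le\operatorname{rank}G^{\rm e}$, which is at most $N$ times the number of exposed APs. The total number $n$ of users with SINR above $c_2$ therefore satisfies $\mathbb En\le N+1+\delta MN+o_\zeta(1)$.

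*Step 3: the rate.* For $P\ge1$, the sum rate is at most
$$K\log(1+c_2)+\mathbb E[n]\log P+K\,\mathbb E\log(1+\|G\|^2/P).$$
The last term is bounded in $P$, by Jensen's inequality and $1+\|G\|^2/P\le(1+\sum_m\|H_m\|^2)(1+\|W\|^2/P)$. Let $P\to\infty$ and then $\zeta\to0$. ∎

**Remark 4.** The term $\delta MN$ cannot be removed. Publishing the channels of $\lfloor\delta M\rfloor$ random APs is $(0,\delta)$-jointly private, and it gives multiplexing gain $\min(K,N\lfloor\delta M\rfloor)$.

#### 2) Arbitrary codes without receiver CSI

Now let a codeword span $n$ independent channel realizations, one per symbol. The users observe only their received signals, and there is no feedback. The transmitted sequences may be any randomized function of the messages and of all $n$ realizations. For each value of the messages, the sequences sent by the APs other than $m$ must have $\rho$-close laws when one matrix $H_m[t]$ is changed.

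**Theorem 7.** Let $K\ge N$ and $\rho<\infty$. The sum capacity of this model is at most
$$N\log P+M\rho+O(\log\log P),$$
even if the users decode jointly. Its multiplexing gain is exactly $N$.

*Proof:* One AP achieves gain $N$ by truncated inversion of its channel to $N$ users. Not knowing when the AP is silent costs each user at most one bit per symbol.

For the converse, let $\Omega$ denote the messages. Constants below depend only on the dimensions and the $\beta_{k,m}$. Put $a_0[t]=1$, and let $a_m[t]$ be the least number in $\{1,2,4,\dots\}$ that is at least $\max_{j\le m}\|x_j[t]\|$. Let $L$ collect all these levels. Their exponents are nonnegative integers with average mean $O(\log P)$, so $\mathsf H(L)=O(n\log\log P)$.

Let $z_0=z$, and let $z_1,\dots,z_M$ be independent copies of $z$. Suppressing $t$, define the sequences
$$u_m=\sum_{j>m}H_j^{\rm H}x_j+a_mz_m .$$
Then $u_0=y$, and $u_M$ is independent of $\Omega$ given $L$. By the chain rule,
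$$\mathsf I(\Omega;y)\le\mathsf H(L)+\sum_m\mathsf I(\Omega;u_{m-1}\mid u_m,L).\tag{13}$$

Put $\ell_m=2\sum_t\mathbb E\log a_m[t]$. Each symbol of $(u_{m-1}-u_m)/a_m$ has bounded second moment, so
$$\mathsf h(u_{m-1}\mid u_m,L)\le K\ell_m+O(n).\tag{14}$$

Let $\mathcal V$ consist of $\Omega$ and the channels and signals of the APs other than $m$. The $H_m[t]$ are independent, so the chain rule and part 4 of Lemma 1 give $\mathsf I(H_m;\mathcal V)\le n\rho$. With $q=H_m^{\rm H}x_m+a_{m-1}z_{m-1}$,
$$\begin{aligned}\mathsf h(u_{m-1}\mid u_m,L,\Omega)&\ge\mathsf h(q\mid\mathcal V,L)\\&=\mathsf h(q\mid H_m,\mathcal V,L)+\mathsf I(H_m;q\mid\mathcal V,L)\\&\ge K\ell_{m-1}+\mathsf I(H_m;q,L)-n\rho-\mathsf H(L).\end{aligned}\tag{15}$$
Appendix C shows that
$$\mathsf I(H_m;q,L)\ge(K-N)(\ell_m-\ell_{m-1})-O(n).\tag{16}$$

By (14)–(16), term $m$ of the sum in (13) is at most $N(\ell_m-\ell_{m-1})+n\rho+O(n\log\log P)$. The sum telescopes, and $\ell_M\le n\log(1+4P)$. Fano's inequality completes the proof. ∎

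## V. Numerical Results

Table I evaluates the formulas for i.i.d. Rayleigh fading, with $N=2$, $P=20$ dB and $(1,0)$-joint DP. No simulation is involved. Local ZF has SINR $(\xi\theta+\xi/(\theta P))^{-1}$, and centralized ZF has SINR $P(MN-K)/K$.

**Table I: SINR in dB**

| $M$ | $K$ | Local ZF | Upper bound (7) for all private protocols | Non-private centralized ZF |
|---|---|---|---|---|
| 100 | 5 | 18.12 | 27.64 | 35.91 |
| 100 | 25 | 9.34 | 9.95 | 28.45 |
| 1000 | 100 | 13.05 | 13.40 | 32.79 |

The first two rows use the network sizes of [1]. With 25 users, pooling CSI gains about 19 dB, and a private protocol can recover only about 0.6 dB of it.

## VI. Conclusions

We have characterized the cost of joint DP for cell-free precoding. In i.i.d. Rayleigh fading, linear interference suppression needs a number of APs quadratic in the number of users. One Gaussian noisy sum is asymptotically optimal in the high-privacy limits considered. In two standard high-power models, pure joint DP reduces the multiplexing gain of the network to within one of that of a single AP.

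Some questions remain open. The constant in (1) is shown to be sharp only as $\rho$ and $N/K$ tend to zero, and a logarithmic gap remains under $(\epsilon,\delta)$-joint DP. Theorem 6 does not cover nonlinear precoding or symbol extensions. Theorem 7 does not cover receiver CSI or codes that use many symbols per fading block.

## Appendix

### A. Proof of Lemma 2

By Cauchy–Schwarz, it suffices to show $\int(p-p')^2/p''\le\chi^2$, where the laws are written as densities.

For $(\epsilon,0)$-close laws, both $|p-p'|\le(e^\epsilon-1)p''$ and $|p-p'|\le\tanh(\epsilon/2)(p+p')$ hold pointwise. Multiplying them and integrating gives the claim.

For $\rho$-close laws, put $r=p/p'$ and $u=p'/p''$, and take expectations under $p'$. Then
$$\int\frac{(p-p')^2}{p''}=\mathbb E[(r-1)^2u]\le\mathbb E(r-1)^2+\sqrt{\mathbb E(r-1)^4\;\mathbb E(u-1)^2}.$$
The Rényi bounds of orders 2 and 3, together with $\mathbb Eu\ge1$, give $\mathbb E(r-1)^2\le e^{2\rho}-1$ and $\mathbb E(u-1)^2\le e^{6\rho}-1$.

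Also $\mathbb Er^t\le e^{\rho t(t-1)}$ for $t\ge1$ and for $t\le0$. Taking $t=\pm\rho^{-1/2}$ gives $\mathbb Ee^{|\log r|/\sqrt\rho}\le2e^2$, so $\mathbb E|\log r|^8\le C\rho^4$. Since $|r-1|\le(1+r)|\log r|$ and $\mathbb E(1+r)^8\le C$, we obtain $\mathbb E(r-1)^4\le C\rho^2$. The integral is therefore at most $2\rho+C\rho^{3/2}$. ∎

### B. Proof of Lemma 4

Under (5), $\Delta=\xi\sum_mQ_m$ and $B=a\Delta+Z$. Unitary invariance gives $\mathbb E\Delta^2=\xi\theta I$ and $\mathbb EZ^2=(a^2\xi/\kappa)I$. Note that $\xi\le1$ and $a\xi\le\kappa\xi=\omega$. First,
$$\frac1K\mathbb E\|\Delta-B\|^2\le\xi\Big((1-a)^2+\frac{a^2}\kappa\Big)=\frac\xi{1+\kappa}.$$

Next, $\operatorname{tr}Q_1^4\le N$ and $\mathbb E\operatorname{tr}\big((Q_1Q_2)^2\big)\le\mathbb E\operatorname{tr}(Q_1^2Q_2^2)\le N^2/K$. Hence $\mathbb E\operatorname{tr}\Delta^4\le\xi^4(MN+3M^2N^2/K)\le4K\xi^2$, and
$$\frac1K\mathbb E\|\Delta B\|^2\le a^2\xi^2\Big(4+\frac1\kappa\Big)\le4a\xi^2=\frac{4\omega\xi}{1+\kappa}.$$
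By (4), $g=1-a\xi\theta\ge1-\omega$, and
$$\frac1K\mathbb E\|G-gI\|^2\le\frac1K\mathbb E\|G-I\|^2\le(1+2\sqrt\omega)^2\frac{\xi}{1+\kappa}.$$

For the power, let $F=(H_m^\dagger)^{\rm H}$. The inverse Wishart mean gives $\mathbb E\|F\|^2=N/(K-N)$, and $FQ_m=\theta F$. The matrix $B'=B-a\xi Q_m$ is centered and independent of $H_m$, with $\mathbb EB'^2\preceq a^2\xi(1+1/\kappa)I\preceq\omega I$. Therefore
$$\mathbb E\|W\|^2\le M\xi^2\big((1-a\xi\theta)^2+\omega\big)\frac N{K-N}\le\frac{(1+\omega)\xi}{\theta}.$$
Substituting these bounds into (2) proves the lemma. ∎

### C. Proof of (16)

The $H_m[t]$ are independent, so $\mathsf I(H_m;q,L)\ge\sum_t\mathsf I(H_m[t];q[t],L[t])$. Fix $t$, suppress it, and put $r=a_m/a_{m-1}$.

If $r>1$, then $\|x_m\|>a_m/2$. In this case, obtain $\tilde x$ by rounding the real and imaginary parts of $x_m/a_{m-1}$ away from zero to integers. If $r=1$, let $\tilde x$ be the first coordinate vector. In both cases $\|\tilde x\|\ge r/2$ and $\|\tilde x-x_m/a_{m-1}\|=O(1)$. Since $\tilde x$ has at most $N$ nonzero entries, each of size $O(r)$,
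$$\mathsf H(\tilde x\mid L)\le2N\,\mathbb E\log r+O(1).$$

Choose a unitary matrix $U$, as a function of $\tilde x$, with first column $\tilde x/\|\tilde x\|$. The vector
$$e=\frac{r}{\|\tilde x\|}\Big(H_m^{\rm H}\tilde x-\frac q{a_{m-1}}\Big)$$
has norm $O(\|H_m\|+\|z_{m-1}\|)$, and hence bounded second moment. Given $(q,L,\tilde x)$, the first column of $H_m^{\rm H}U$ is a known vector plus $e/r$. The other columns have total norm at most $\|H_m\|$. The Gaussian maximum-entropy bound gives
$$\mathsf h(H_m\mid q,L,\tilde x)\le O(1)-2K\,\mathbb E\log r .$$
It follows that
$$\mathsf I(H_m;q,L)\ge\mathsf I(H_m;q,L,\tilde x)-\mathsf H(\tilde x\mid L)\ge2(K-N)\,\mathbb E\log r-O(1).$$
Summing over $t$ gives (16). ∎
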